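# A bounded number of successive differences attains the min–max bias in robust scale function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under contamination, local $M$-estimators of a scale function based on successive differences have an asymptotic bias. We determine how far it can be reduced when the errors are i.i.d. with a law in the $\epsilon$-gross error neighbourhood of the standard normal, and $\epsilon<1/2$ is known. A classical argument gives a lower bound $B(\epsilon)$ for the maximum logarithmic bias of any estimator. Monotone scale equivariant functionals of one difference exceed it, as $\epsilon\to0$, by a factor of at least $4/\sqrt{\pi e}\approx1.37$. We prove that there is an absolute constant $m_0$ such that, for every $\epsilon<1/2$, a functional of the joint law of $m_0$ successive differences attains $B(\epsilon)$ exactly. Two differences suffice for all small enough $\epsilon$. This happens although no finite number of differences identifies the error law up to location. For each fixed error law, the optimal functional is the limit of kernel estimators whose data-driven bandwidth is asymptotically equivalent to a deterministic one. The constants and the optimal functional are not explicit.

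*Some key words:* Data-driven bandwidth; Gross error neighbourhood; Heteroscedasticity; Min–max bias; Successive differences; Triple correlation.

## 1 Introduction

Suppose that responses are recorded at fixed points $0\le x_1\le\dots\le x_n\le1$ according to

$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n,\tag{1}$$

where $g$ and $\sigma>0$ are unknown and the errors are i.i.d. with a contaminated normal law $G$. The target is the scale function $\sigma$.

Differences of neighbouring responses remove $g$ without estimating it. Rice (1984) used their squares, and Hall *et al.* (1990) studied differences of higher order. Ghement *et al.* (2008) introduced $M$-estimators based on first differences and studied their maximum bias and breakdown point. Boente *et al.* (2010) made these estimators local. Boente *et al.* (2012) proposed robust bandwidth selectors for them and showed that a random bandwidth, if equivalent to a suitable deterministic one, leaves their limit unchanged. Quantiles of absolute differences are also used by Rousseeuw and Croux (1993) and by Cunen and Hjort (2026).

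Under contamination that limit differs from $\sigma(x)$, and the discrepancy does not shrink with $n$. It is therefore natural to ask how small the bias of a difference-based estimator can be. For ordinary samples, Martin and Zamar (1993) studied the min–max bias within classes of $M$-estimators of scale. Lower bounds for arbitrary estimators follow from the two-point argument of Huber (1964); see also He and Simpson (1993). Neither line of work says whether such a bound can be reached from a fixed number of successive differences.

There are two reasons to doubt it. First, the best estimator of order $m$ in Hall *et al.* (1990) has normal efficiency $2m/(2m+1)$, so no finite order is fully efficient. Second, differences discard information about $G$. The joint law of two differences determines $G$ up to location if its characteristic function has no zeros (Kotlarski, 1967). Without that condition, no finite number of differences does (Yellott and Iverson, 1992; Jaming and Kolountzakis, 2003), and contamination can create the required zeros.

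We show that, for the maximum bias at the normal model, this loss of information costs nothing. A number of differences that does not depend on $\epsilon$ reaches the bound valid for all estimators, and two are enough for small $\epsilon$. The reason is that the contamination spent on creating the zeros exceeds what can be gained from them.

Section 2 defines the maximum bias and bounds it from below, first for all estimators and then for the existing ones. Section 3 contains the main results. Section 4 turns them into estimators with data-driven bandwidths, and Section 5 lists what remains open. The longer proofs are collected in the Appendix.

## 2 The estimators and their maximum bias

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\Psi(y)=2\Phi(y)-1$. For $0<\epsilon<1/2$, let $\mathcal P_\epsilon$ be the set of laws $(1-\epsilon)\Phi+\epsilon H$, with $H$ arbitrary. Given $\sigma>0$ and i.i.d. $U_i\sim G$, denote by $\mathcal L_m(\sigma,G)$ the law of

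$$\sigma\,(U_2-U_1,\dots,U_{m+1}-U_m).$$

A *functional of order $m$* is a map $S$ from the laws on $\mathbb R^m$ to $[0,\infty]$. Its maximum bias, and the min–max bias of order $m$, are

$$\operatorname{MB}(S,\epsilon)=\sup_{\sigma>0,\;G\in\mathcal P_\epsilon}\left|\log\frac{S(\mathcal L_m(\sigma,G))}{\sigma}\right|,\qquad B_m(\epsilon)=\inf_S\operatorname{MB}(S,\epsilon).$$

The functional may depend on $\epsilon$, and Fisher consistency is not imposed. The logarithmic scale is that of the integrated error used by Boente *et al.* (2012).

For $s\ge1$, the total variation distance between $N(0,1)$ and $N(0,s^2)$ is

$$\mathrm{TV}(s)=\sup_{y>0}\{\Psi(y)-\Psi(y/s)\}.$$

It increases continuously and strictly from 0 to 1. Define $s_\epsilon$ and $B(\epsilon)$ by

$$\mathrm{TV}(s_\epsilon)=\frac{\epsilon}{1-\epsilon},\qquad B(\epsilon)=\tfrac12\log s_\epsilon .$$

Since $\mathrm{TV}(s)\sim2\varphi(1)(s-1)$ as $s\downarrow1$, we have $B(\epsilon)\sim\epsilon/\{4\varphi(1)\}$ as $\epsilon\to0$.

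**Remark 2.1.** The classical two-point argument shows that $B(\epsilon)$ is a lower bound for every estimator. The function $(1-\epsilon)\max\{\varphi(x),\varphi(x/s_\epsilon)/s_\epsilon\}$ is a density. It is the density of both $U$ and $s_\epsilon U'$, for suitable $U$ and $U'$ with laws in $\mathcal P_\epsilon$. Hence model (1) with $g\equiv0$ can generate the same data under $\sigma\equiv1$ and under $\sigma\equiv s_\epsilon$. Under one of these, any estimator has logarithmic error at least $B(\epsilon)$ with probability at least $1/2$. In particular, $B_m(\epsilon)\ge B(\epsilon)$ for all $m$.

The local $M$-estimators of Boente *et al.* (2010, 2012) correspond to the functionals of order one

$$S_\chi(\mathcal L)=\inf\{s>0:\ \mathbb E\,\chi(D/(as))\le b\},\qquad D\sim\mathcal L,\tag{2}$$

where $\chi(y)$ is a nondecreasing function of $|y|$. They are scale equivariant. They are also *monotone*, in the sense that they do not decrease when $|D|$ increases stochastically. Quantiles of $|D|$ have the same two properties.

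**Proposition 2.1.** *Every monotone scale equivariant functional $S$ of order one satisfies*

$$\operatorname{MB}(S,\epsilon)\ge\frac12\log\Big(1+\frac{2\sqrt2\,\epsilon}{1-\epsilon}\Big),\qquad 0<\epsilon<\tfrac12 .$$

*As $\epsilon\to0$, the ratio of this bound to $B(\epsilon)$ tends to $4/\sqrt{\pi e}$.*

For small $\epsilon$, therefore, no choice of $\chi$, $a$ and $b$ in (2) comes close to $B(\epsilon)$.

## 3 Min–max bias based on several differences

Write $\widehat G(t)=\int e^{itx}dG(x)$. Call two laws $G_1$ and $G_2$ *$m$-twins* if $\mathcal L_m(1,G_1)=\mathcal L_m(1,G_2)$. Taking characteristic functions, this means that

$$\prod_{j=0}^m\widehat G_1(t_j)=\prod_{j=0}^m\widehat G_2(t_j)\qquad\text{whenever } t_0+\dots+t_m=0.\tag{3}$$

Translates are twins. The next example adapts the modulation device of Yellott and Iverson (1992) and Jaming and Kolountzakis (2003). It shows that every $\mathcal P_\epsilon$ contains other twins, for every $m$.

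**Example 3.1.** Let $F_a$ be the Fejér density whose characteristic function is supported on $[-a,a]$, and let $k=\varphi*F_a$. For large $a$ and all $x$,

$$\frac{k(x)}{\varphi(x)}=\int e^{-y^2/2}\cosh(xy)F_a(y)\,dy\ge1-\frac\epsilon2 .$$

Take $\nu>(m+1)a$. The two densities $k(x)\{1\pm(\epsilon/2)\cos\nu x\}$ define laws in $\mathcal P_\epsilon$. Their characteristic functions agree on $[-a,a]$, have opposite signs on $\pm\nu+[-a,a]$, and vanish elsewhere. So the two laws are not translates. If $m+1$ points of these three intervals add up to zero, equally many lie near $\nu$ and near $-\nu$. Hence (3) holds.

The following results therefore cannot be obtained by recovering $G$.

**Theorem 3.1.** *There is an absolute constant $m_0$ such that $B_m(\epsilon)=B(\epsilon)$ for all $m\ge m_0$ and all $0<\epsilon<1/2$.*

**Theorem 3.2.** *There is an absolute constant $\epsilon_0>0$ such that $B_2(\epsilon)=B(\epsilon)$ for all $0<\epsilon\le\epsilon_0$.*

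**Remark 3.1.** Both proofs compare two effects. Twins can be aligned so that their characteristic functions agree up to some frequency. Their freedom above that frequency could save contamination. But twins that are not translates must have zeros at lower frequencies, and those zeros cost contamination, because the least favourable density of Remark 2.1 has two corners.

With many differences the two frequencies are far apart, and the cost dominates. The main difficulty is then uniformity as $\epsilon\to1/2$. With two differences the frequencies are only in the ratio $2:1$, so the constants matter. In the units of our proof, the cost is at least $13/384$ and the saving is at most $12/384$.

## 4 Asymptotic behaviour of the data-driven estimators

Fix $x\in(0,1)$ and $m$. Let $\Delta_i=(Y_{i+1}-Y_i,\dots,Y_{i+m}-Y_{i+m-1})$, and define the local empirical law

$$\widehat{\mathcal L}_{n,h}=\sum_{i=1}^{n-m}w_{n,i}(h)\,\delta_{\Delta_i},\qquad w_{n,i}(h)=\frac{K((x-x_i)/h)}{\sum_{j\le n-m}K((x-x_j)/h)} .$$

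We use the following conditions.

**C1.** $K$ is a Lipschitz probability density with compact support, and $x_i=i/(n+1)$.

**C2.** $\sigma$ is continuous and positive. The function $g$ may depend on $n$, provided that $\max_i|g(x_{i+1})-g(x_i)|\to0$.

**C3.** The bandwidth $\widehat h_n$ satisfies $\widehat h_n/h_n\xrightarrow{p}1$ for a deterministic sequence with $h_n\to0$ and $nh_n\to\infty$.

Condition **C3** is the bandwidth assumption of Boente *et al.* (2012). Condition **C2** allows $g$ to vary widely within the smoothing window.

Let $\mathcal X$ be the set of laws on $\mathbb R^m$ whose first coordinate is zero with probability less than $1/4$. It is weakly open. It contains every $\mathcal L_m(\sigma,G)$ with $G\in\mathcal P_\epsilon$, since for these laws that probability is at most $\epsilon^2$.

**Theorem 4.1.** *Suppose that $m\ge m_0$, or that $m\ge2$ and $\epsilon\le\epsilon_0$. There is a scale equivariant functional $S$ of order $m$, depending on $\epsilon$ and weakly continuous on $\mathcal X$, such that $\operatorname{MB}(S,\epsilon)=B(\epsilon)$. Under **C1** to **C3**, for each fixed $G\in\mathcal P_\epsilon$,*

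$$S\big(\widehat{\mathcal L}_{n,\widehat h_n}\big)\xrightarrow{p}S\big(\mathcal L_m(\sigma(x),G)\big)\in\big[e^{-B(\epsilon)}\sigma(x),\ e^{B(\epsilon)}\sigma(x)\big].$$

The estimator built in the proof is the local $M$-estimator with the Beaton–Tukey score, multiplied by a correction computed from the standardized vectors $\Delta_i$.

## 5 Concluding remarks

At the normal model with known $\epsilon$, the maximum bias of difference-based estimators can be reduced to $B(\epsilon)$ and no further. A fixed number of differences achieves this over the whole range $\epsilon<1/2$. For small $\epsilon$, two differences remove the entire gap in Proposition 2.1.

Our results concern asymptotic bias only. The functional in Theorem 4.1 comes from an existence argument, and we claim neither a rate of convergence nor uniformity in $G$. We have not computed $m_0$ or $\epsilon_0$, and we do not know whether two differences suffice for every $\epsilon$. Non-monotone functionals of a single difference are not treated here.

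## A Appendix

**Proof of Proposition 2.1.** Put $\varrho=1+2\sqrt2\,\epsilon/(1-\epsilon)$. Let $\mathbb P_0$ and $\mathbb P_R$ refer to $D=U_2-U_1$ under the contaminations $H=\delta_0$ and $H=N(0,R^2)$. We claim that, for $R$ large,

$$\mathbb P_R(|D|\le\varrho y)\le\mathbb P_0(|D|\le y)\qquad\text{for all }y\ge0 .$$

The value of $S$ under $\mathbb P_R$ is then at least $\varrho$ times its value under $\mathbb P_0$, which gives the bound.

We have

$$\mathbb P_0(|D|\le y)=(1-\epsilon)^2\Psi(y/\sqrt2)+2\epsilon(1-\epsilon)\Psi(y)+\epsilon^2,$$

$$\mathbb P_R(|D|\le\varrho y)\le(1-\epsilon)^2\Psi(\varrho y/\sqrt2)+\Psi(\varrho y/R).$$

Jensen's inequality gives $\Psi(y)\ge2y\varphi(0)e^{-y^2/6}\ge2y\varphi(y/\sqrt2)$. By the concavity of $\Psi$ on $[0,\infty)$,

$$\Psi(\varrho y/\sqrt2)-\Psi(y/\sqrt2)\le\frac{4\epsilon}{1-\epsilon}\,y\varphi(y/\sqrt2)\le\frac{2\epsilon}{1-\epsilon}\Psi(y).$$

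So the claim holds whenever $\Psi(\varrho y/R)\le\epsilon^2$. This covers any given interval $[0,y_0]$ once $R$ is large.

Choose $y_0$ such that $\epsilon^2\{1-\Psi(y/2)\}\ge1-\Psi(y/\sqrt2)$ for $y\ge y_0$. If $R\ge\sqrt2\varrho$, the left side is at most $\mathbb P_R(|D|>\varrho y)$, and the right side is at least $\mathbb P_0(|D|>y)$. This proves the claim. The limit of the ratio is $4\sqrt2\varphi(1)=4/\sqrt{\pi e}$. $\square$

**Preliminaries for Theorems 3.1 and 3.2.** For a law $\mathcal L$ on $\mathbb R^m$, let

$$\Sigma(\mathcal L)=\{\sigma>0:\ \mathcal L=\mathcal L_m(\sigma,G)\text{ for some }G\in\mathcal P_\epsilon\}.$$

If no two elements of any such set have a ratio above $s_\epsilon$, the functional $(\inf\Sigma\cdot\sup\Sigma)^{1/2}$ has maximum bias at most $B(\epsilon)$. By Remark 2.1, it therefore suffices to derive a contradiction from the following assumption, where $m\ge2$.

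**(H)** There are $m$-twins $G_1,G_2$ and numbers $s>s_\epsilon$ and $\mu$ such that $G_1\ge p_1$ and $G_2\ge p_2$ as measures, where

$$p_1(x)=(1-\epsilon)\varphi(x),\qquad p_2(x)=\frac{1-\epsilon}{s}\,\varphi\Big(\frac{x-\mu}{s}\Big).$$

Assume **(H)** from now on. We may translate $G_2$, which only changes $\mu$. Put

$$\eta=1-2\epsilon,\qquad Q=p_1-p_2,\qquad M=\max(p_1,p_2),\qquad H_j=G_j-p_j\ge0 .$$

Since $\log(p_1/p_2)$ is a strictly concave quadratic, $\{Q>0\}$ is a bounded interval $I=(x_-,x_+)$. Let $\ell$ be its length. Shifting a centred normal law lowers the mass of every interval $[-y,y]$. Hence

$$\int M\ge(1-\epsilon)\{1+\mathrm{TV}(s)\}>1.\tag{A.1}$$

In particular, $G_1\ne G_2$.

By (3), $|\widehat G_1|=|\widehat G_2|$. On the open set $V=\{\widehat G_1\neq0\}$, let $u=\widehat G_2/\widehat G_1$. Then $u(t+t')=u(t)u(t')$ whenever $t,t',t+t'\in V$. Thus $u(t)=e^{i\nu t}$ near zero for some $\nu$, and we translate $G_2$ to make $\nu=0$.

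Now $u$ is locally constant on $V$. So $A=\{t\in V:u(t)=1\}$ is open and symmetric, and contains zero. Write $jA=A+\dots+A$, with $j$ terms. From (3),

$$\widehat G_1=\widehat G_2\ \text{ on }mA,\qquad u(t)=u(t')\ \text{ if } t,t'\in V\text{ and }t-t'\in(m-1)A.\tag{A.2}$$

For $j\le m$, let $T_j=\sup\{t:(-t,t)\subset jA\}$. It is finite because $G_1\neq G_2$. Also $T_j\notin jA$ and $T_j\ge jT_1$. The number $T_1$ is the first positive zero of $\widehat G_1$. Since $|\widehat G_1(t)|\ge(1-\epsilon)e^{-t^2/2}-\epsilon$,

$$T_1\ge t_\epsilon:=\Big(2\log\frac{1-\epsilon}{\epsilon}\Big)^{1/2}\ge2\sqrt\eta.\tag{A.3}$$

For an integrable test function $F$, write $\widetilde F(t)=\int F(x)e^{-itx}dx$, and call the support of $\widetilde F$ the *spectrum* of $F$. If $F$ is continuous and $\widetilde F$ is integrable, then $\int F\,dG_j=(2\pi)^{-1}\int\widetilde F\,\widehat G_j$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

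**Lemma A.1.** *(a) Let $\eta\ge\eta_0>0$. With bounds depending only on $\eta_0$, the function $Q/\epsilon$ lies in a bounded subset of the Schwartz space, $c\le\ell\le C$, and $|Q'(x_\pm)|\ge c\epsilon$.*

*(b) Let $m\ge3$. For every $\epsilon$ there are $r\ge1$ and $\lambda>0$ such that, with absolute constants,*

*(i) $T_1\ge cr$, $\ \lambda\ge ce^{-6T_1^2}$, $\ \ell\ge c$ and $|Q'(x_\pm)|\ge c\lambda$;*

*(ii) $|Q(x)|\le C\lambda\operatorname{dist}(x,\partial I)$ whenever $x\notin I$ or $\operatorname{dist}(x,\partial I)\le1/r$;*

*(iii) $|Q''(x_\pm)|+\int_{I^c}|Q'''|\le C\lambda r$.*

*Proof.* Let $f(x)=\{\sin(\sqrt\eta x)/(\sqrt\eta x)\}^4$. By (A.3), its spectrum lies in $[-2T_1,2T_1]$. Take $\psi\equiv1$ or, if $m\ge3$, $\psi(x)=1+\cos T_1x$. In both cases $\int\psi\,dG_2=1$, and $\int\psi f\,dG_1=\int\psi f\,dG_2$ by (A.2). Therefore

$$1\ge\int\psi\{fp_1+(1-f)p_2\}=\int\psi(p_1+p_2)-\int\psi\{(1-f)p_1+fp_2\}.\tag{A.4}$$

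We have $1-f(x)\le\frac23\eta x^2$ and $\int(p_1+p_2)=1+\eta$. So the choice $\psi\equiv1$ gives

$$\int fp_2\ge\eta/3.\tag{A.5}$$

(a) When $\eta\ge\eta_0$, (A.5) bounds $s$ and $|\mu|$. When $\epsilon$ is small, $\widehat G_1=\widehat G_2$ on $[0,1]$, so

$$(1-\epsilon)\big|e^{-t^2/2}-e^{i\mu t-s^2t^2/2}\big|\le2\epsilon,\qquad0\le t\le1.$$

Comparing moduli gives $s-1\le C\epsilon$, and comparing arguments then gives $|\mu|\le C\epsilon$. These two bounds thus hold for all $\eta\ge\eta_0$. Also $s-1>s_\epsilon-1\ge c\epsilon$.

Hence $\delta=s-1$ is of exact order $\epsilon$, and $(\delta,\kappa)=(\delta,\mu/\delta)$ ranges over a bounded set. The function $Q/\{(1-\epsilon)\delta\}$ depends continuously on $(\delta,\kappa)$ in the Schwartz topology, including at $\delta=0$, where it equals $(1-\kappa x-x^2)\varphi(x)$. The points $x_\pm$ are the roots of the quadratic $\delta^{-1}\log(p_1/p_2)$. Its coefficients are bounded, its leading coefficient is at most $-c$, and its value at zero is at least $c$. So the roots are bounded, separated and uniformly simple. This proves (a).

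(b) First let $\eta\to0$. For every fixed $y>0$,

$$1-\mathrm{TV}(s)\ge\min\{1-\Psi(y),\Psi(y/s)\}.$$

Thus $s\{1-\mathrm{TV}(s)\}\to\infty$ as $s\to\infty$. Since $1-\mathrm{TV}(s_\epsilon)=\eta/(1-\epsilon)$, we get $\eta s\ge\eta s_\epsilon\to\infty$. For small $\eta$, it follows that

$$p_2\le\eta,\qquad|p_2'|\le s^{-2}\le\eta^2,\qquad|p_2''|\le\eta^3,\qquad\int|p_2'''|\le C\eta^3 .$$

Put $\rho=p_2(0)$, $r=\{\log(1/\eta)\}^{1/2}$ and $\lambda=\rho r$. From (A.5),

$$\frac\eta3\le\rho\int f+s^{-2}\int|x|f\le\frac{C\rho}{\sqrt\eta}+\frac{C}{\eta s^2}=\frac{C\rho}{\sqrt\eta}+o(\eta).$$

Hence $\rho\ge c\eta^{3/2}$. Next, (A.4) with $\psi(x)=1+\cos T_1x$ gives

$$(1-\epsilon)\big(e^{-T_1^2/2}-e^{-s^2T_1^2/2}\big)\le2\int\{(1-f)p_1+fp_2\}\le C\sqrt\eta .$$

As $s^2T_1^2\ge4/\eta$, we obtain $T_1^2\ge r^2-C$. So $T_1\ge r/2$ for small $\eta$, and $\lambda\ge ce^{-3r^2/2}\ge ce^{-6T_1^2}$.

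On $[-2r,2r]$ we have $p_2=\rho\{1+o(1)\}$. Moreover, $p_1(r)>\eta$ and $p_1(2r)\le\eta^2=o(\rho)$. Thus $x_-<0<x_+$, $r<|x_\pm|<2r$, and $p_1(x_\pm)=\rho\{1+o(1)\}$. It follows that $|Q'(x_\pm)|$ is of exact order $\lambda$, which completes (i).

Outside $I$, and within distance $1/r$ of $\partial I$, we have $|p_1'|\le C\rho r$. This gives (ii). Finally,

$$\int_{I^c}|p_1'''|=p_1''(x_-)+p_1''(x_+)\le C\rho r^2,$$

which gives (iii).

We have proved (b) for $\eta$ below an absolute constant $\eta_0$. For $\eta\ge\eta_0$, take $r=1$ and $\lambda=\epsilon$. Then use (a), (A.3) and $\epsilon\ge\frac12e^{-t_\epsilon^2/2}$. $\square$

The next lemma uses the twin relation at all frequencies, and not only where the two characteristic functions agree. This is what makes $m_0$ independent of $\epsilon$.

**Lemma A.2.** *There are absolute constants $C_0$ and $C$ with the following property. Let $m\ge3$, $\beta\ge C_0r$ and $(-\beta,\beta)\subset(m-1)A$. If $\widehat G_1(\omega)=0$ and $|\omega|\le\beta/16$, then*

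$$|\widehat M(\omega)|\le C\big(\lambda\beta^{-2}+e^{-\beta^2/512}\big).$$

*Proof.* Let $\tau=N/\beta$, where the absolute constant $N\ge2$ will be chosen below. The constants before that choice do not depend on $N$. We take $C_0$ large enough, given $N$, that $\tau\le\min(1/r,\ell/3)$. Define

$$\Omega(x)=\sum_\pm\Big\{1+\frac{(x-x_\pm)^2}{\tau^2}\Big\}^{-2},\qquad X=\int\Omega\,dH_1,\qquad E=N^{-2}X+e^{-\beta^2/512}.$$

*Step 1.* We show that, if $F$ is an integrable $C^2$ function with $|F''|\le\tau^{-2}\Omega$, and $|\xi|\le\beta/16$, then

$$\Big|\int e^{i\xi x}F(x)\,d(G_1-G_2)(x)\Big|\le CE.\tag{A.6}$$

Choose a smooth $\vartheta\ge0$, supported on $[-3/4,3/4]$, with $\sum_{n\in\mathbb Z}\vartheta(t-n)=1$. Define $F_n$ by $\widetilde F_n(t)=\widetilde F(t)\vartheta(2t/\beta-n)$. Since $\widetilde F$ is integrable, $F=\sum_nF_n$ uniformly.

The spectrum of $e^{i\xi x}F_n$ lies in an interval of length $3\beta/4$, which contains zero when $n=0$. By (A.2), $u$ is constant on the part of $V$ in that interval. Therefore

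$$\int e^{i\xi x}F_n\,dG_2=u_n\int e^{i\xi x}F_n\,dG_1,\qquad|u_n|=1,\quad u_0=1 .$$

The left side of (A.6) is thus at most $2\sum_{n\ne0}|\int e^{i\xi x}F_n\,dG_1|$. We split $G_1=H_1+p_1$.

For $n\ne0$, write $F_n=F''*k_n$, where $\widetilde k_n(t)=-t^{-2}\vartheta(2t/\beta-n)$. The functions $\vartheta(y)/(1+y/n)^2$ have uniformly bounded derivatives of each order. Hence

$$|k_n(x)|\le Cn^{-2}\beta^{-1}(1+\beta|x|)^{-4}.$$

Since $\beta\tau\ge1$, the convolution of $\Omega$ with $\beta(1+\beta|x|)^{-4}$ is at most $C\Omega$. So $\sum_{n\ne0}|F_n|\le CN^{-2}\Omega$, and the contribution of $H_1$ is at most $CN^{-2}X$.

For $n\neq0$, the spectrum of $F_n$ lies in $|t|\ge\beta/8$. Also $|\widetilde F(t)|\le C/(\tau t^2)$. The contribution of $p_1$ is therefore at most

$$C\int_{|t|\ge\beta/8}\frac{e^{-(t+\xi)^2/2}}{\tau t^2}\,dt\le Ce^{-\beta^2/512}.$$

This proves (A.6).

*Step 2.* Choose a $C^2$ function $0\le f\le1$ that vanishes outside $I$ and equals 1 at the points of $I$ farther than $\tau$ from $\partial I$. We can arrange that $|f'|\le C/\tau$ and $|f''|\le C/\tau^2$. Up to a constant factor, (A.6) then applies to both $f$ and $\Omega(1-f)$. By Lemma A.1(b)(ii),

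$$\int\big|M-fp_1-(1-f)p_2\big|\le C\lambda\tau^2,\qquad\int\Omega(1-f)|Q|\le C\lambda\tau^2.\tag{A.7}$$

Put $X'=\int f\,dH_1+\int(1-f)\,dH_2\ge0$. By (A.6) and (A.7),

$$1=\int f\,dG_1+\int(1-f)\,dG_2+O(E)=\int M+X'+O(\lambda\tau^2+E).$$

Now (A.1) yields $X'\le C(\lambda\tau^2+E)$. Next, use $H_1=H_2-Q+(G_1-G_2)$ and $\Omega\le2$ to get

$$X=\int\Omega f\,dH_1+\int\Omega(1-f)\,dH_1\le2X'+C\lambda\tau^2+CE\le C(\lambda\tau^2+E).$$

Choose $N$ so large that the coefficient of $X$ on the right is at most $1/2$. As $X$ is finite, it follows that $X$, $X'$ and $E$ are all $O(\lambda\beta^{-2}+e^{-\beta^2/512})$.

Finally, (A.6) with $\xi=\omega$ and (A.7) give

$$0=\widehat G_2(\omega)=\int e^{i\omega x}f\,dG_1+\int e^{i\omega x}(1-f)\,dG_2+O(E)=\widehat M(\omega)+O(\lambda\tau^2+X'+E).\qquad\square$$

**Proof of Theorem 3.1.** We will choose absolute constants $j\ge10$ and then $k\ge16$, and set $m_0=jk+1$. Assume **(H)** with $m\ge m_0$. Put $T=T_j$ and $\beta=kT$, so that $(-\beta,\beta)\subset(m-1)A$.

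We first show that

$$\widehat G_1(t)=0\qquad\text{if }|t-T/2|<(j-2)T_1/2.\tag{A.8}$$

Such a $t$ lies in $(0,T)$. If it belonged to $V$, it would belong to $A$ by (A.2). Since $T-2t\in(j-2)A$, we would have $T=t+t+(T-2t)\in jA$, which is false.

By Lemma A.1(b)(i), for $j$ large the interval in (A.8) contains a point $\omega\in[T/2,T)$ with $\omega\ell\in2\pi\mathbb Z$. Write $M=p_1-Q\mathbb I_{I^c}$ and integrate by parts three times. By Lemma A.1(b)(iii),

$$\widehat M(\omega)=(1-\epsilon)e^{-\omega^2/2}-\frac{|Q'(x_-)|e^{i\omega x_-}+|Q'(x_+)|e^{i\omega x_+}}{\omega^2}+O\Big(\frac{\lambda r}{\omega^3}\Big).$$

The two exponentials in the numerator are equal, so the middle term has modulus at least $c\lambda/\omega^2$. Recall that $\omega\ge jT_1/2$, $T_1\ge cr\ge c$ and $\lambda\ge ce^{-6T_1^2}$. The ratios of the other two terms to $\lambda/\omega^2$ therefore tend to zero as $j\to\infty$, uniformly in all other quantities. Fix $j$ so large that

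$$|\widehat M(\omega)|\ge c\lambda/T^2.$$

For $k$ large, Lemma A.2 applies. Since $6T_1^2\le T^2$, it gives

$$|\widehat M(\omega)|\le\frac{C\lambda}{T^2}\Big\{\frac1{k^2}+T^2e^{-(k^2/512-1)T^2}\Big\}.$$

As $T\ge c$, the expression in braces tends to zero uniformly as $k\to\infty$. The two bounds are incompatible for a large absolute $k$. $\square$

**Proof of Theorem 3.2.** Assume **(H)** with $m=2$ and $\epsilon\le1/4$. Lemma A.1(a) applies with $\eta_0=1/2$. All remainders below are uniform as $\epsilon\to0$.

*Step 1: a well-placed zero.* Let $t^*=\sup\{t:\widehat G_1=\widehat G_2\text{ on }[-t,t]\}$, which is finite. Then

$$\widehat G_1(t)\,\widehat G_1(t^*-t)=0,\qquad0<t<t^*.\tag{A.9}$$

Indeed, otherwise $t$ and $t^*-t$ belong to $A$. A neighbourhood of $t^*$ then lies in $2A$, and (A.2) contradicts the definition of $t^*$. In particular, $t^*/2$ is a zero, so $t^*/2\ge t_\epsilon$.

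Call $\xi>0$ *admissible* if both numbers $\ell(t^*/2\pm\xi)/(2\pi)$ are within $1/4$ of an integer. For $\xi=j\pi/\ell$, the two numbers are congruent to $\ell t^*/(4\pi)+j/2$ modulo 1. So either all even $j$ or all odd $j$ give admissible values. These values form a progression of step $2\pi/\ell$, which is at most an absolute constant $C_1$.

If $t^*/2\ge t_\epsilon+1+C_1$, take an admissible $\xi\le C_1$. By (A.9), one of $t^*/2\pm\xi$ is a zero. Otherwise, take an admissible $\xi\in(C_1+1,2C_1+1]$. For small $\epsilon$ we then have $0<t^*/2-\xi<t_\epsilon$, so $t^*/2+\xi$ is a zero. In both cases we have found $\omega$ such that

$$\widehat G_2(\omega)=0,\qquad\omega\ge t_\epsilon+1,\qquad\omega=\frac{t^*}2+O(1),\qquad\operatorname{dist}\Big(\frac{\ell\omega}{2\pi},\mathbb Z\Big)\le\frac14.$$

Put $\gamma=2\pi/\omega$, which tends to zero. We can write $\ell=(n+2\theta)\gamma$, with $n$ an integer and $|\theta-1/2|\le1/8$. Consider the lattice

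$$y_k=x_-+(k+\theta)\gamma,\qquad k\in\mathbb Z.$$

Its points in $I$ are $y_0,\dots,y_n$, and the first and last are at distance $\theta\gamma$ from $\partial I$.

*Step 2: a test function.* We use the kernel of Bohman (1960). Let $\Lambda$ be the convolution of $\sqrt2\cos(\pi t)\,\mathbb I\{|t|\le1/2\}$ with itself. It is the characteristic function of an even continuous density with tails $O(x^{-4})$. It vanishes for $|t|\ge1$, and

$$\Lambda(t)=(1-|t|)\cos\pi t+\frac{\sin\pi|t|}\pi=1-\frac{\pi^2t^2}2+O(|t|^3),\qquad|t|\le1 .$$

Let $\beta=\min(t^*,2\omega)=2\omega+O(1)$, and let $J$ be the density with characteristic function $\Lambda(t/\beta)$. Define

$$w(x)=\gamma\sum_{k\in\mathbb Z}J(x-y_k),\qquad w_I(x)=\gamma\sum_{k=0}^nJ(x-y_k),$$

so that $0\le w_I\le w$. Since $\beta\le2\omega$, Poisson summation gives

$$w(x)=1+2\Lambda(\omega/\beta)\cos\omega(x-y_0).$$

Hence $\int w\,dG_2=1$. The spectrum of $w_I$ lies in $[-t^*,t^*]$, so $\int w_I\,dG_1=\int w_I\,dG_2$. Therefore

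$$1=\int w_I\,dG_1+\int(w-w_I)\,dG_2\ge\int wp_2+\gamma\sum_{k=0}^n(Q*J)(y_k).\tag{A.10}$$

*Step 3: the comparison.* From $\omega\ge t_\epsilon+1$ we get $\omega^2-t_\epsilon^2\ge\omega$. Thus $e^{-\omega^2/2}\le2\epsilon e^{-\omega/2}$, and

$$\int wp_2\ge1-\epsilon-2e^{-\omega^2/2}=1-\epsilon-o(\epsilon\gamma^2).$$

By Lemma A.1(a), $\int|t|^3|\widetilde Q(t)|\,dt\le C\epsilon$. The expansion of $\Lambda$ then gives, uniformly on the line,

$$Q*J=Q+\frac{\pi^2}{2\beta^2}Q''+O(\epsilon\beta^{-3})=Q+\frac{\gamma^2}{32}Q''+O(\epsilon\gamma^3).$$

Let $\Gamma=Q'(x_-)-Q'(x_+)$, so that $\Gamma\ge c\epsilon$. Since $Q(x_\pm)=0$, the Euler–Maclaurin formula with offset $\theta$ yields

$$\gamma\sum_{k=0}^nQ(y_k)=\int_IQ+\frac{\gamma^2}2\Big\{\frac1{12}-\Big(\theta-\frac12\Big)^2\Big\}\Gamma+O(\epsilon\gamma^3),$$

$$\gamma\sum_{k=0}^nQ''(y_k)=-\Gamma+O(\epsilon\gamma).$$

The expression in braces is at least $1/12-1/64=13/192$. Substituting in (A.10), and using $\int M=1-\epsilon+\int_IQ$, we find

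$$1\ge\int M+\Big(\frac{13}{384}-\frac{12}{384}\Big)\gamma^2\Gamma-o(\epsilon\gamma^2).$$

For small $\epsilon$, this contradicts (A.1). $\square$

**Proof of Theorem 4.1.** Let $\mathcal M\subset\mathcal X$ be the set of all laws $\mathcal L_m(\sigma,G)$ with $\sigma>0$ and $G\in\mathcal P_\epsilon$. By Theorems 3.1 and 3.2, $\sup\Sigma/\inf\Sigma\le s_\epsilon$ on $\mathcal M$.

Suppose that $\mathcal L_m(\sigma_k,G_k)$ converges weakly to $\mathcal L\in\mathcal X$. The sequence $\sigma_k$ is bounded, by tightness. It is bounded away from zero, since otherwise the first coordinate of $\mathcal L$ would have an atom of mass at least $(1-\epsilon)^2>1/4$ at zero.

Let $\Pi_k$ be the law of $\sigma_kU$ with $U\sim G_k$. Tightness of the first difference implies that, for every $\alpha>0$, the laws $\Pi_k$ give mass at least $1-\alpha$ to intervals of bounded length. Since $\Pi_k\ge(1-\epsilon)N(0,\sigma_k^2)$, these intervals stay bounded when $\alpha<1/4$. So $(\Pi_k)$ is tight.

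Along a subsequence, $\sigma_k\to\sigma>0$ and $\Pi_k\to\Pi\ge(1-\epsilon)N(0,\sigma^2)$. Hence $\sigma\in\Sigma(\mathcal L)$. This shows that $\mathcal M$ is closed in $\mathcal X$. It also shows that, on $\mathcal M$, $\sup\Sigma$ is upper semicontinuous and $\inf\Sigma$ is lower semicontinuous.

On a metric space, if a real upper semicontinuous function lies below a real lower semicontinuous one, a continuous function can be inserted between them (Tong, 1952). Together with Tietze's extension theorem, this gives a continuous $R:\mathcal X\to\mathbb R$ such that

$$\log\sup\Sigma-B(\epsilon)\le R\le\log\inf\Sigma+B(\epsilon)\qquad\text{on }\mathcal M .$$

Let $S_0$ be the functional (2), applied to the first coordinate, with the Beaton–Tukey score normalized to have maximum 1, $a=\sqrt2$ and $b=3/4$. On $\mathcal X$, the function $s\mapsto\mathbb E\chi(D/(as))$ crosses $3/4$ strictly at a unique positive point. So $S_0$ is positive and weakly continuous there.

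Let $\mathcal L^\circ$ be $\mathcal L$ rescaled by $1/S_0(\mathcal L)$. Define $S(\mathcal L)=S_0(\mathcal L)\exp R(\mathcal L^\circ)$ on $\mathcal X$, and $S=0$ elsewhere. This functional is scale equivariant and continuous on $\mathcal X$. Since $\Sigma(\mathcal L^\circ)=\Sigma(\mathcal L)/S_0(\mathcal L)$, its maximum bias is at most $B(\epsilon)$. Equality follows from Remark 2.1.

It remains to prove that $\widehat{\mathcal L}_{n,\widehat h_n}\to\mathcal L_m(\sigma(x),G)$ weakly, in probability. By **C1** and **C3**,

$$\sum_i\big|w_{n,i}(\widehat h_n)-w_{n,i}(h_n)\big|\xrightarrow{p}0,$$

so we may replace $\widehat h_n$ by $h_n$. Let $\psi$ be bounded and Lipschitz. The $\Delta_i$ are $m$-dependent, so $\sum_iw_{n,i}(h_n)\psi(\Delta_i)$ has variance $O(1/(nh_n))$. By **C2**,

$$\Delta_i-\sigma(x)(U_{i+1}-U_i,\dots,U_{i+m}-U_{i+m-1})\xrightarrow{p}0,$$

and the convergence in probability is uniform over the indices with positive weight. The mean of the sum therefore tends to $\int\psi\,d\mathcal L_m(\sigma(x),G)$. A countable convergence-determining family of functions $\psi$, together with the continuity of $S$ on the open set $\mathcal X$, completes the proof. $\square$
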